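\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,{\rm d}}
\begin{document}

\title{On the High-Indices Theorem for Convolution Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An asymptotic series of Ramanujan, extended by Yu to convolution families $U_x$, obtains the behavior of $E\phi(U_x)$ from that of $\phi$. For the Poisson family, the high-indices theorem of Gaier and Mel'nik goes the other way with no growth condition: if $\phi$ is a step function whose jumps near $u$ are at least a constant times $\sqrt u$ apart, and $E\phi(U_x)$ exists and converges, then $\phi$ converges. We ask which families on the nonnegative integers with an exponential moment share this property. All nondegenerate random walks with bounded steps do, as do all compound Poisson families with bounded jumps. A random walk with unbounded steps does not, if the moment generating function of a step is unbounded on its domain. For a compound Poisson family whose jump law is log-concave, or satisfies a stated regularity condition, the property holds if and only if $(f')^{3/2}/f^2$ is integrable at the right end of the domain of $f$, the moment generating function of a jump. The property fails for geometric jumps, and also for the negative binomial and gamma families.
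\end{abstract}

\section{The High-Indices Theorem for the Poisson Family}
Ramanujan's second notebook (Chapter 3, Entry 10; see \cite{B}) gives an expansion of
$$\phi_\infty(x)=e^{-x}\sum_{k=0}^\infty\frac{x^k\phi(k)}{k!}$$
with leading term $\phi(x)$, for smooth $\phi$ of moderate growth. To recover $\phi$ from $\phi_\infty$ one has to exclude oscillation on scales shorter than $\sqrt x$. Call $\phi$ a {\it gap function} if
\begin{equation}
\label{gap}
\phi(u)=\sum_{\lambda_k\leq u}a_k,\qquad \sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}\geq\theta,
\end{equation}
for some nonnegative integers $\lambda_k$, real numbers $a_k$ and $\theta>0$. The high-indices theorem for Borel summability is as follows.

\begin{theorem}[Gaier \cite{Ga}, Mel'nik \cite{Me}]
\label{borel}
If $\phi$ is a gap function, $\phi_\infty(x)$ exists for all $x>0$, and $\phi_\infty(x)$ has a finite limit $\ell$ as $x\to\infty$, then $\phi(u)\to\ell$ as $u\to\infty$.
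\end{theorem}

The difficulty is that nothing is assumed about the size of $\phi$. Pitt \cite{P} had required a growth condition, and Erd\H{o}s \cite{E2} larger gaps. Other proofs are due to Ingham \cite{I} and Tur\'an \cite{T}; see Korevaar \cite{K}, Chapter VI, for the history.

Yu \cite{Y} read $\phi_\infty(x)$ as a Poisson expectation and extended Ramanujan's expansion to nonnegative families with
$$Ee^{sU_x}=e^{xg(s)}$$
near $s=0$. It is natural to ask whether Theorem \ref{borel} extends in the same way. Converse theorems that restrict the size of the increments of $\phi$ are known for general random walks (Bingham \cite{Bi1}); Zacharovas \cite{Z} gives recent estimates of that type in the Poisson case. Without such restrictions, the results we know of concern particular distributions, and they point in both directions. The analogue of Theorem \ref{borel} holds for the binomial family (Erd\H{o}s \cite{E1}, Meyer-K\"onig and Zeller \cite{MZ1}). It fails for the Poisson family itself if $x$ is confined to the integers (\cite{MZ2}; see also \cite{Bi2}).

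A formal argument suggests what decides the matter when $x$ is continuous. We have $E\phi(U_x)=\sum a_kP(U_x\geq\lambda_k)$. In the saddle point approximation, the logarithmic derivative in $x$ of the $k$th term is $g(s_k)$, where $xg'(s_k)=\lambda_k$. Locally, then, the sum resembles a Dirichlet series with exponents $g(s_k)$. By a theorem of Macintyre \cite{Ma}, a nonconstant entire function $\sum c_kz^{n_k}$ with given exponents can be bounded on the positive axis if and only if $\sum1/n_k=\infty$. So we may expect Theorem \ref{borel} to extend exactly when $\sum1/g(s_k)$ converges for $\lambda_k=k^2$.

This argument is only a guide. Section 2 states the resulting integral test, together with its counterpart for random walks. The proofs occupy Sections 3--6 and do not use Theorem \ref{borel}.

\section{General Convolution Families}
Let $Y,Y_1,Y_2,\ldots$ be i.i.d.\ nonnegative integer-valued random variables. Put $f(s)=Ee^{sY}$ and assume throughout that
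$$s_0=\sup\{s:\ f(s)<\infty\}\in(0,\infty].$$
We consider two kinds of families.
\begin{itemize}
\item The {\it random walk} $U_x=Y_1+\cdots+Y_x$, $x=1,2,\ldots$, with $Y$ nondegenerate. Here $g=\log f$.
\item The {\it compound Poisson family} $U_x=Y_1+\cdots+Y_{N_x}$, $x>0$, with $Y\geq1$ and $N_x$ an independent ${\rm Po}(x)$ variable. Here $g=f-1$.
\end{itemize}
Up to the scale of $x$, every nontrivial convolution semigroup on the nonnegative integers is of the second kind.

A family has the {\it high-indices property} if every gap function $\phi$ with $E|\phi(U_x)|<\infty$ for all $x$, and with $E\phi(U_x)$ tending to a finite limit $\ell$, satisfies $\phi(u)\to\ell$.

\begin{theorem}
\label{walk}
{\rm (a)} If $Y$ is bounded, the random walk has the high-indices property.

{\rm (b)} If $Y$ is unbounded and $f(s)\to\infty$ as $s\uparrow s_0$, it does not. There are then counterexamples in which $\lambda_k$ increases as fast as we please.
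\end{theorem}

For compound Poisson families put
$$m=f'/f,\qquad\omega=\min\left(f,\sqrt{f'}\right).$$
Call $Y$ {\it regular} if $f(s)\to\infty$ as $s\uparrow s_0$ and there are constants $c,C>0$ such that, for all $s$ near $s_0$,
\begin{align}
\label{R1}
f(s)f''(s)&\leq Cf'(s)^2,\\
\label{R2}
f(s)-\re f(s+i\xi)&\geq c\min\left(1,m(s)^2\xi^2\right)\omega(s),\qquad|\xi|\leq\pi.
\end{align}
The first condition bounds the coefficient of variation of the exponentially tilted jump, and the second is a form of aperiodicity. As usual, $Y$ is {\it log-concave} if its support is an interval of integers on which $\log P(Y=k)$ is concave.

\begin{theorem}
\label{main}
{\rm (a)} If $Y$ is bounded, the compound Poisson family has the high-indices property.

{\rm (b)} Suppose that $Y$ is log-concave, or that $P(Y=k)=q^kr(k)$ with $0<q<1$ and $r$ regularly varying of index greater than $-1$, or that $Y$ is regular. Then the compound Poisson family has the high-indices property if and only if
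\begin{equation}
\label{test}
\int_0^{s_0}\frac{f'(s)^{3/2}}{f(s)^2}\dd s<\infty.
\end{equation}
When the integral diverges there is a counterexample with $\lambda_k=k^2$.
\end{theorem}

All counterexamples must grow quickly, because of the next result, which needs no regularity.

\begin{theorem}
\label{growth}
For any family of either kind, let $\phi$ be a gap function with $\phi(u)=O(e^{s_1u})$ for some $s_1<s_0$. If $E\phi(U_x)$ has a finite limit $\ell$, then $\phi(u)\to\ell$.
\end{theorem}

We do not decide the high-indices property for general unbounded steps with $f(s_0)<\infty$, for general irregular jumps, or for nonlattice families other than the gamma.

{\bf Example 1} The choice $Y\equiv1$ in Theorem \ref{main} gives Theorem \ref{borel}. Bernoulli and Poisson steps in Theorem \ref{walk} give the two results of Meyer-K\"onig and Zeller quoted above. The contrast they found is general: every compound Poisson family with bounded jumps has the property, and loses it when $x$ is confined to the integers.

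{\bf Example 2} For the Neyman type A family, $Y$ is a Poisson variable conditioned to be positive. It is log-concave, and the integrand in (\ref{test}) is $m^{3/2}f^{-1/2}$ with $m\asymp\log f\asymp e^s$ for large $s$. So the property holds although the jumps are unbounded.

{\bf Example 3} For $P(Y=k)=q^kr(k)$ as in Theorem \ref{main}, formula (\ref{kar}) below turns (\ref{test}) into
$$\sum^\infty\frac1{k\sqrt{r(k)}}<\infty.$$
If $r(k)$ is proportional to $k^{\alpha-1}\log^\gamma(k+1)$ with $\alpha>0$, the property therefore holds exactly when $\alpha>1$, or $\alpha=1$ and $\gamma>2$. Geometric jumps, which give the P\'olya--Aeppli family, just fail.

{\bf Example 4} The examples in \cite{Y} are the binomial, negative binomial and gamma families. The last two do not have the high-indices property, even when their convolution parameter runs through all positive reals. This is proved at the end of Section 6.

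\section{Proof of Theorem \ref{growth}}
From now on $c$ and $C$ are positive constants that may change from line to line. Write
$$K(x,u)=P(U_x\geq u),\qquad F(x)=E\phi(U_x),$$
and let $P_s,E_s$ refer to the law of $U_x$ tilted by $e^{sU_x-xg(s)}$. Note that $K$ is nondecreasing in $x$, and that (\ref{gap}) gives
\begin{equation}
\label{sep}
|\lambda_j-\lambda_k|\geq\theta|j-k|\sqrt{\lambda_k}.
\end{equation}
The two steps below adapt classical ideas: the use of Fabry's theorem, as in \cite{MZ1}, and a reduction to the Gaussian kernel in the manner of Wiener and Pitt.

By restricting $x$ to the integers, it suffices to treat random walks. If $Y$ has maximal span $d>1$, replace $Y$ by $(Y_1+\cdots+Y_d)/d$ and $\phi(n)$ by $\phi(dn)$. This is again a gap function on the integers, and its convergence implies that of $\phi$. So assume that the span is 1 and that $\ell=0$.

{\bf Step 1: $\phi$ grows subexponentially.} Suppose $s^*=\limsup\lambda_k^{-1}\log|a_k|>0$. Fabry's gap theorem says that a power series whose exponents satisfy $\lambda_k/k\to\infty$ is singular at every point of its circle of convergence. Hence
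$$\Phi(\sigma)=\sum_{n\geq0}\phi(n)e^{-n\sigma}=(1-e^{-\sigma})^{-1}\sum_ka_ke^{-\lambda_k\sigma}$$
is singular at $s^*$. The function $T(w)=\sum_{n\geq0}F(n)w^{-n-1}$ is analytic for $|w|>1$. For $s^*<s<s_0$ and $|w|>f(s)$, Parseval's formula gives
$$T(w)=\frac1{2\pi i}\int_{s-i\pi}^{s+i\pi}\frac{\Phi(\sigma)}{w-f(\sigma)}\dd\sigma.$$
We have $f'(s^*)>0$, and $|f(s^*+i\xi)|<f(s^*)$ for $0<|\xi|\leq\pi$. So for small $\delta$ and $|\tau-s^*|<\delta$, the only solution of $f(\sigma)=f(\tau)$ with $|\re\sigma-s^*|\leq2\delta$ and $|{\rm Im}\,\sigma|\leq\pi$ is $\sigma=\tau$. Taking $s^*<s<\tau<s^*+\delta$ and shifting the contour, we get
$$\frac{\Phi(\tau)}{f'(\tau)}=T(f(\tau))-\frac1{2\pi i}\int_{s^*+2\delta-i\pi}^{s^*+2\delta+i\pi}\frac{\Phi(\sigma)}{f(\tau)-f(\sigma)}\dd\sigma.$$
Since $f(s^*)>1$, the right side is analytic at $\tau=s^*$, a contradiction.

{\bf Step 2: $\phi$ tends to zero.} Suppose not. Then there is a sequence of pairs $(\lambda,s)$, with $\lambda\to\infty$ through the $\lambda_k$ and $0\leq s\to0$, along which $A=\phi(\lambda)e^{-s\lambda}$ stays away from zero and $\psi(n)=\phi(n)e^{-sn}/A$ is uniformly bounded. Indeed, for bounded $\phi$ take $s=0$; for unbounded $\phi$ let $s\downarrow0$ and let $\lambda$ maximize $|\phi(n)|e^{-sn}$. Define
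$$\nu=(s+\lambda^{-1/2})\sum_{n\geq0}\psi(n)\,\delta_{(n-\lambda)/\sqrt\lambda}.$$
Each interval of constancy of $\phi$ contributes $O(1)$ to $|\nu|([y,y+1])$, and by (\ref{gap}) only $O(1+|y|)$ of them contribute. Along a subsequence, $\nu$ converges vaguely to a tempered measure $\nu_\infty$, and $s\sqrt\lambda\to\gamma\in[0,\infty]$. If $\gamma<\infty$, then $\nu_\infty$ has density $(1+\gamma)e^{-\gamma y}$ on $(0,\theta)$. If $\gamma=\infty$, it equals $\delta_0$ on $(-\theta/2,\theta/2)$. Thus $\nu_\infty\neq0$.

Fix a real $t$ and choose an integer $n$ with $ng'(s)=\lambda+t\sqrt\lambda+O(1)$. Since $ng(s)\geq cs\lambda$,
$$\int\sqrt\lambda\,P_s(U_n=\lambda+y\sqrt\lambda)\dd\nu(y)=(1+s\sqrt\lambda)e^{-ng(s)}\frac{F(n)}A\to0.$$
The local limit theorem holds uniformly for $s$ near 0. So the integrand converges, locally uniformly, to the normal density with mean $t$ and variance $g''(0)/g'(0)$. Changing the tilt to $s\pm\lambda^{-1/2}$ shows that the integrand is also $O(e^{-|y|})$. Hence the convolution of $\nu_\infty$ with a normal density vanishes identically. Taking Fourier transforms gives $\nu_\infty=0$, a contradiction. \hfill$\Box$

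\section{Proof of Theorem \ref{walk}}
Here and in Section 5 we use the maximal term, as in Wiman--Valiron theory \cite{H}. Discard the indices with $a_k=0$; we may assume that infinitely many remain. Put
$$J_x(u)=\sup_{0\leq s<s_0}[su-xg(s)],\qquad H_k(x)=\log|a_k|-J_x(\lambda_k),\qquad h(x)=\max_kH_k(x).$$
Let $\Lambda(x)$ be the largest $\lambda_k$ at which the maximum is attained. Chernoff's bound gives $|a_k|K(x,\lambda_k)\leq e^{H_k(x)}$. If the supremum defining $J_x(u)$ is attained at $s_x(u)$, then
\begin{equation}
\label{rate}
H_k'(x)=g(s_x(\lambda_k)).
\end{equation}
This is nonnegative and nondecreasing in $k$, so $h$ and $\Lambda$ are nondecreasing.

{\bf Proof of (a).} Like Erd\H{o}s \cite{E1}, we look for a single dominant term. Let $b$ and $b-q$ be the two largest values of $Y$. Then
$$b-g'(s)\asymp g''(s)\asymp e^{-qs},\qquad s\geq0.$$
Also $0\leq J_x(u)\leq Cx$ for $u\leq bx$, and $J_x(u)=\infty$ for $u>bx$.

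Let $n,u$ be integers with $r=bn-u$ large and $s=s_n(u)\geq1$. Under $P_s$, the sum $U_n$ has mean $u$ and variance $ng''(s)\asymp r$. The steps are bounded, so the Berry--Esseen error is $O(r^{-1/2})$, uniformly in $s$. Hence $P_s(U_n=j)\leq Cr^{-1/2}$ for all $j$, and $P_s(u\leq U_n\leq u+C)\geq cr^{-1/2}$ for a suitable $C$. Undoing the tilt,
\begin{equation}
\label{BE}
ce^{-Cs}r^{-1/2}\leq e^{J_n(u)}K(n,u)\leq Cr^{-1/2}.
\end{equation}

Put $\alpha(X)=\max\{\log|a_k|:\lambda_k\leq bX\}$, so that $\alpha(X)\leq h(X)+CX$. We claim that for a small $\epsilon>0$ and all large $X$,
\begin{equation}
\label{rec}
h(X)\leq\max\{\alpha((1-\epsilon)X),\ C\log X\}.
\end{equation}
Iteration then gives $\alpha(X)=O(X)$, and Theorem \ref{growth} applies because $s_0=\infty$.

If $\Lambda(X)\leq(1-\epsilon)bX$, then (\ref{rec}) is clear. Otherwise $\Lambda$ takes at most $C\epsilon\sqrt X$ values on $[X,(1+\epsilon)X]$. It therefore equals a fixed $\lambda_k$ on a subinterval $[n-2\tau,n+2\tau]$, where $n$ is an integer and $\tau=c\sqrt X$. These constants and the following ones do not depend on $\epsilon$. With $r=bn-\lambda_k$ we have $2b\tau\leq r\leq2\epsilon bX$, and $bx-\lambda_k\asymp r$ for $|x-n|\leq\tau$.

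For $xEY<u<bx$,
$$\frac\partial{\partial u}g(s_x(u))=\frac{g'(s_x(u))}{xg''(s_x(u))}\asymp\frac1{bx-u}.$$
Let $j\neq k$ and $\lambda_j\leq bn$. Integrate (\ref{rate}) over $[n-\tau,n]$ if $j<k$, and over $[n,n+\tau]$ if $j>k$. Since $H_j\leq H_k$ at $n\pm\tau$,
$$H_j(n)\leq H_k(n)-c\tau\min(1,|\lambda_j-\lambda_k|/r).$$
Put $z=X/r$, so that $c/\epsilon\leq z\leq C\sqrt X$ and $z\asymp e^{qs_n(\lambda_k)}$. Use (\ref{sep}) and (\ref{BE}) when $|\lambda_j-\lambda_k|\leq r/2$, and Chernoff's bound otherwise. This gives
$$\frac{\sum_{j\neq k}|a_j|K(n,\lambda_j)}{|a_k|K(n,\lambda_k)}\leq Cz^C\Big(\sum_{i\geq1}e^{-ciz}+Xe^{-c\sqrt X}\Big)\leq\frac12$$
for $\epsilon$ small and $X$ large. Thus $|a_k|K(n,\lambda_k)\leq2|F(n)|\leq C$. By (\ref{BE}), $h(X)\leq h(n)\leq C\log X$, which proves (\ref{rec}).

{\bf Proof of (b).} We shall use the identity
\begin{equation}
\label{sum}
e^{xg(s)}=(1-e^{-s})\sum_{u\in\mathbb Z}e^{su}K(x,u),\qquad0<s<s_0.
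\end{equation}
For each $n\geq1$ we have $\liminf_{u\to\infty}K(n-1,u)/K(n,u)=0$. Otherwise (\ref{sum}) would give $f^n\leq Cf^{n-1}$, and $f$ would be bounded.

Given $\lambda_k,a_k$ for $k<n$, put $A_n=\sum_{k<n}a_kK(n,\lambda_k)$. Choose $\lambda_n$, as large as we please, with
$$K(n,\lambda_n)\leq2^{-n},\qquad(|A_n|+1)K(n-1,\lambda_n)\leq2^{-n}K(n,\lambda_n).$$
Let $a_n=-A_n/K(n,\lambda_n)\pm1$, with the sign that makes $|a_n|\geq1$. Then $|\sum_{k\leq n}a_kK(n,\lambda_k)|\leq2^{-n}$, and $|a_k|K(n,\lambda_k)\leq2^{-k}$ for $k>n$. So $E|\phi(U_n)|<\infty$ and $F(n)\to0$, while $\phi$ diverges. \hfill$\Box$

\section{Proof of Theorem \ref{main}: Sufficiency}
From now on $g=f-1$. For bounded $Y$, the function $m$ is bounded and $f\geq e^s$, so (\ref{R1}) and (\ref{test}) hold. The next lemma therefore reduces the theorem to bounded $Y$ and regular $Y$.

\begin{lemma}
\label{reg}
An unbounded log-concave $Y$ is regular. So is $Y$ with $P(Y=k)=q^kr(k)$ as in Theorem \ref{main}.
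\end{lemma}
{\bf Proof.} With $w_k=P(Y=k)e^{sk}$, the left side of (\ref{R2}) is $\sum w_k(1-\cos k\xi)$. Over any $L\geq2$ consecutive integers,
\begin{equation}
\label{cos}
\sum(1-\cos k\xi)\geq L-\left|\frac{\sin(L\xi/2)}{\sin(\xi/2)}\right|\geq cL\min(1,L^2\xi^2).
\end{equation}

Let $Y$ be log-concave with support $\{a,a+1,\ldots\}$. If $s_0<\infty$, then $P(Y=k)e^{s_0k}$ is nondecreasing. So in all cases $f\to\infty$ and $m\to\infty$. The tilted law $w_k/f$ is log-concave with mean $m$, and hence $P_s(Y>j+k)\leq P_s(Y>j)P_s(Y>k)$. Summing over $j,k\geq0$ gives $E_sY^2\leq2m^2$, which is (\ref{R1}). By the Paley--Zygmund and Markov inequalities, some $k_1\in[m/2,16m]$ has $w_{k_1}\geq cf/m$. Since $w_a\geq c$, log-concavity gives
$$w_k\geq c\min\left(f/m,\sqrt{f/m}\right)=c\,\omega/m,\qquad(a+k_1)/2\leq k\leq k_1.$$
Now (\ref{cos}) yields (\ref{R2}).

In the second case put $L=1/(s_0-s)$. Karamata's Abelian theorem gives
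\begin{equation}
\label{kar}
f^{(i)}(s)\asymp L^{i+1}r(\lfloor L\rfloor),\qquad i=0,1,2.
\end{equation}
So $f\to\infty$, (\ref{R1}) holds, and $m\asymp L$. Also $w_k\asymp f/L$ on $[L,2L]$, and (\ref{cos}) applies again. \hfill$\Box$

\begin{lemma}
\label{local}
Let $Y$ be bounded or regular, and put $f_s(z)=f(s+z/m(s))/f(s)$. There is $\rho\in(0,1/100)$ such that, for all $s$ near $s_0$, $f_s$ is analytic on $|z|\leq4\rho$ and satisfies there
$$|f_s-1|,\ |f_s'-1|,\ |f_s''-f_s''(0)|\leq\tfrac1{10},\qquad1\leq f_s''(0)\leq C,\qquad|f_s'''|\leq C.$$
For complex $v$ with $|v-1|\leq\rho$, the equation $f_s'(z)=v$ has a unique solution $z_v$ in this disc. It is analytic in $v$, real for real $v$, and $|z_v|\leq2|v-1|$.
\end{lemma}
{\bf Proof.} By (\ref{R1}), $0\leq-(1/m)'\leq C$, and $1/m\to0$ if $s_0<\infty$. With $\rho_0=1/(2C)$, it follows that $s+\rho_0/m(s)<s_0$ and that $m\leq2m(s)$ up to this point. Hence $|f_s(z)|\leq e^{2\rho_0}$ for $\re z\leq\rho_0$. Since $f_s(0)=f_s'(0)=1$ and $f_s''(0)=ff''/(f')^2$, the assertions follow from Cauchy's estimates and Rouch\'e's theorem. \hfill$\Box$

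\medskip
We fix $\eta_0=\rho/128$ and record some consequences. Because $f$ has nonnegative coefficients,
\begin{equation}
\label{half}
|f(\sigma)|\leq2f(s),\quad|f'(\sigma)|\leq2f'(s)\qquad{\rm for}\ \re\sigma\leq s+4\rho/m(s).
\end{equation}
Define $W$ by $W(f'(s))=f(s)$ for $0\leq s<s_0$, and $W(t)=1$ for $t\leq f'(0)$. It is nondecreasing, and (\ref{rate}) and (\ref{R1}) give
\begin{equation}
\label{W}
H_k'(x)=W(\lambda_k/x)-1,\qquad c\leq\frac{tW'(t)}{W(t)}\leq1\quad(t\ {\rm large}).
\end{equation}
For integers $n$ and $0<s<s_0$, inversion of (\ref{sum}) gives
\begin{equation}
\label{inv}
K(x,n)=\frac1{2\pi i}\int_{s-i\pi}^{s+i\pi}\frac{e^{xg(\sigma)-n\sigma}}{1-e^{-\sigma}}\dd\sigma.
\end{equation}
On all the contours below, $\re\sigma$ is positive and bounded away from 0.

Now assume that $Y$ is regular and satisfies (\ref{test}), or that $Y\leq b$. In the second case we may divide $Y$ by the greatest common divisor of its values, as in Section 3. Put
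$$(\beta,\kappa)=\left(\frac12,\,0\right)\quad{\rm or}\quad\left(\frac1{2b},\ \frac12-\frac3{8b}\right),$$
respectively. In both cases $t^{1/2-\kappa}(1+\kappa\log t)\leq Ct^\beta$ and, for large $t=f'(s)$,
\begin{gather}
\label{int}
\int^\infty\frac{t^{\beta+2\kappa-1}}{W(t)}\dd t<\infty,\qquad W(t)\geq c\sqrt t,\\
\label{aper}
f(s)-\re f(s+i\xi)\geq c\min(1,m^2\xi^2)\,t^\beta,\qquad|\xi|\leq\pi.
\end{gather}
In the first case the integral is comparable to (\ref{test}) by (\ref{R1}). Its convergence gives $W\geq c\sqrt t$ by monotonicity, and then (\ref{R2}) gives (\ref{aper}). In the second case $W\geq t/b$, and the left side of (\ref{aper}) is at least $ce^s\xi^2$.

Let $\phi$ be a gap function with $E|\phi(U_x)|<\infty$ for all $x$ and $F(x)\to\ell$. We shall show that $\Lambda(x)=O(x)$. The plan of pairing a Wiman--Valiron selection with an inequality for finite sums comes from the work of Tur\'an and K\H{o}v\'ari on gap power series (see \cite{T}). Here the terms are not powers, and Step 3 supplies the inequality.

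{\bf Step 1: the maximal term exists.} Let $x$ be large and let $\lambda=xf'(s)$ be an integer, with $s$ near $s_0$. Put $D=xf(s)=\lambda/m$. Then
$$e^{J_x(\lambda)}P(U_x=\lambda)=\frac1{2\pi}\int_{-\pi}^\pi\exp\{D[f_s(im\xi)-1-im\xi]\}\dd\xi.$$
By Lemma \ref{local} and Laplace's method, the range $|\xi|\leq\rho/m$ contributes $(1+o(1))m^{-1}(2\pi Df_s''(0))^{-1/2}$, uniformly as $D\to\infty$. By (\ref{aper}), the rest is at most $\exp(-c\lambda^\beta)$. So for large $x$,
\begin{equation}
\label{lower}
P(U_x=\lambda)\geq\lambda^{-1}e^{-J_x(\lambda)}.
\end{equation}
Applied at $x+1$, this gives $|a_k|\leq C_x\lambda_ke^{J_{x+1}(\lambda_k)}$ for large $k$. By (\ref{W}),
$$e^{H_k(x)}\leq C_x\lambda_k\exp\{1-W(\lambda_k/(x+1))\},$$
which is summable by (\ref{int}). Thus $F(x)=\sum a_kK(x,\lambda_k)$ converges absolutely. Locally $h$ is the maximum of finitely many $H_k$, so $h'(x)=W(\Lambda(x)/x)-1$ almost everywhere.

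{\bf Step 2: a point where the distant terms are small.} Fix a large $t_0$ and suppose that $\Lambda(X)\geq t_0X$ for arbitrarily large $X$. For such an $X$ put
$$\eta(t)=\eta_0t^{-\kappa},\qquad t_{i+1}=(1+\eta(t_i))t_i,\qquad\tau_i=\frac{c_0Xt_i^\beta}{\eta(t_i)W(t_i)}.$$
The sum $\sum t_i^\beta/(\eta(t_i)W(t_i))$ is comparable to the integral in (\ref{int}). We may therefore fix $c_0>0$, independent of $X$, so that $2\sum\tau_i<X$.

The sets $\{y\in[X,2X]:t_iX\leq\Lambda(y)<t_{i+1}X\}$ are intervals that partition $[X,2X]$. One of them has length greater than $2\tau_i$. Let $x$ be its midpoint and write
$$\tau=\tau_i,\quad\eta=\eta(t_i),\quad\lambda=\lambda_k=\Lambda(x),\quad t=\lambda/x=f'(s),\quad G=xt^\beta.$$
Then $t\asymp t_i$ and $\tau\eta W(t)\asymp G$. Moreover $|\Lambda(y)-\lambda|\leq\eta\lambda$ for $|y-x|\leq\tau$. Let
$$I=\{j:\ |\lambda_j-\lambda|\leq4\eta\lambda\}.$$
If $\lambda_j>(1+4\eta)\lambda$, then (\ref{W}) gives $(H_j-h)'\geq cW(t)\log(\lambda_j/\lambda)$ on $[x,x+\tau]$. As $H_j\leq h$ at $x+\tau$,
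$$e^{H_j(x)}\leq e^{h(x)}(\lambda_j/\lambda)^{-cG/\eta}.$$
If $\lambda_j<(1-4\eta)\lambda$, then $(h-H_j)'\geq c\eta W(t)$ on $[x-\tau,x]$, so $H_j(x)\leq h(x)-cG$. The same lower bound holds for $h'$, so $h(x)\geq cG-C$. Summing,
\begin{equation}
\label{far}
1+\sum_{j\notin I}e^{H_j(x)}\leq C\lambda e^{h(x)-cG}.
\end{equation}
Since $F$ is bounded at infinity and $K$ is monotone in its first argument, (\ref{far}) implies
\begin{equation}
\label{near}
\Big|\sum_{j\in I}a_jK(y,\lambda_j)\Big|\leq C\lambda e^{h(x)-cG},\qquad x/2\leq y\leq x.
\end{equation}

{\bf Step 3: isolating the maximal term.} Put
$$\Pi(u)=\prod_{j\in I,\ j\neq k}\frac{u-\lambda_j}{\lambda-\lambda_j},\qquad Q(\sigma)=e^{-xg(\sigma)}\,\Pi\Big(\frac{\rm d}{{\rm d}\sigma}\Big)e^{xg(\sigma)}.$$
Thus $Qe^{xg}=E\,\Pi(U_x)e^{\sigma U_x}$. By (\ref{sep}), $I$ has at most $N=4\eta\sqrt\lambda/\theta$ elements on each side of $k$. Also $2N\leq\rho\lambda/m$ for large $X$, since $\lambda/m=xW(t)\geq c\sqrt{x\lambda}$.

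Let $\re\sigma\leq s+\rho/m$ and $1\leq n\leq2N$. Cauchy's estimate on a circle of radius $n/\lambda$, with (\ref{half}), gives
$$\left|e^{-xg(\sigma)}\frac{{\rm d}^n}{{\rm d}\sigma^n}e^{xg(\sigma)}\right|\leq n!\,(\lambda/n)^ne^{2n}\leq(e^2\lambda)^n.$$
We have $A^n/n!\leq(eA/N)^N$ whenever $n\leq N\leq A$. Taking $A=10\sqrt\lambda/\theta$ and using (\ref{sep}), we obtain in this half-plane
$$|Q(\sigma)|\leq\prod_{j\in I,\ j\neq k}\frac{10\lambda}{|\lambda-\lambda_j|}\leq B,\qquad B=(7/\eta)^{2N}.$$
Here $\log B\leq C\sqrt x\,t^{1/2-\kappa}(1+\kappa\log t)\leq CG/\sqrt x$. Consequently
\begin{equation}
\label{small}
\log B+\log\lambda=o(G)\qquad{\rm as}\ X\to\infty.
\end{equation}

Next we approximate $Q$ by a function of $g(\sigma)$. Write $\sigma=s+z/m$ and $\zeta=1-e^{1-f_s(z)}$. On $|z|\leq\rho$ we have $|{\rm d}\zeta/{\rm d}z-1|\leq1/4$. So $\zeta$ is univalent there and covers the disc $|\zeta|\leq\rho/2$. Expand $(1-e^{-\sigma})Q(\sigma)$ in powers of $\zeta$; the $n$th coefficient is at most $2B(2/\rho)^n$ in absolute value. Let $R(\sigma)$ be the sum of the first $d=\lceil\epsilon G\rceil$ terms, where $\epsilon>0$ will be chosen below. By (\ref{half}), $\zeta$ is bounded on the whole half-plane $\re z\leq\rho$. Therefore
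\begin{equation}
\label{taylor}
|R-(1-e^{-\sigma})Q|\leq\begin{cases}4B\,2^{-d},&|z|\leq\rho/8,\\ BC^d,&|\re z|\leq\rho.\end{cases}
\end{equation}
Since $1-\zeta=e^{g(s)/f(s)}e^{-g(\sigma)/f(s)}$, we can write
$$R(\sigma)e^{xg(\sigma)}=\sum_{n<d}r_ne^{x_ng(\sigma)},\qquad x_n=x-\frac n{f(s)},\qquad\sum|r_n|\leq BC^d.$$
For small $\epsilon$ every $x_n$ lies in $[x/2,x]$, because $G\leq Cxf(s)$.

For $j\in I$ we apply (\ref{inv}) on the line $\re\sigma=s_x(\lambda_j)$. By Lemma \ref{local}, $|\re z|\leq8\eta\leq\rho/16$ on this line. Where $|{\rm Im}\,z|\leq\rho/16$, use the first bound in (\ref{taylor}). Elsewhere use the second, together with (\ref{aper}), which contributes a factor $e^{-cG}$. The result is
$$\Big|\sum_{n<d}r_nK(x_n,\lambda_j)-\Pi(\lambda_j)P(U_x=\lambda_j)\Big|\leq CBe^{-J_x(\lambda_j)}\left(2^{-d}+C^de^{-cG}\right).$$

{\bf Step 4: conclusion.} Multiply by $a_j$ and sum over $j\in I$. The polynomial $\Pi$ retains only $j=k$. With (\ref{lower}) and (\ref{near}) we get
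$$\lambda^{-1}e^{h(x)}\leq|a_k|P(U_x=\lambda)\leq C\lambda Be^{h(x)}\left(2^{-d}+C^de^{-cG}\right).$$
The constants do not depend on $\epsilon$ or $X$. For a small fixed $\epsilon$, the last factor is $O(e^{-c'G})$ with $c'>0$. This contradicts (\ref{small}).

Hence $\Lambda(x)<t_0x$ for all large $x$. Define $s_1<s_0$ by $f'(s_1)=t_0$. Then $h'\leq g(s_1)$ eventually, so $h(x)\leq C+xg(s_1)$. Taking $x=\lambda_k/t_0$ gives
$$\log|a_k|\leq h(x)+J_x(\lambda_k)\leq C+s_1\lambda_k.$$
Theorem \ref{growth} now shows that $\phi(u)\to\ell$. \hfill$\Box$

\section{Proof of Theorem \ref{main}: Necessity}
The counterexample comes by duality from a uniqueness statement.

\begin{lemma}
\label{unique}
Let $Y$ be regular and let the integral in (\ref{test}) diverge. Let $x_0\geq1$, and let $\mu$ be a finite signed measure on an interval $[0,X]$. Put $L(n)=\int K(x,n)\dd\mu(x)$. If $L(k^2)=O(K(x_0,k^2))$ as $k\to\infty$, then $\mu$ is supported in $[0,2x_0]$.
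\end{lemma}
{\bf Proof.} Constants may now depend on $\mu$, $x_0$ and $X$. Assume $\|\mu\|\leq1$ and put $M(w)=\int e^{xw}\dd\mu(x)$. Let $\chi(R)$ be the least $y\geq0$ such that
$$|M(w)|\leq e^{y\re w}\qquad{\rm for}\ \re w\geq0,\ |w|\leq R.$$
This function is nondecreasing and at most $X$. If $\chi\leq2x_0$ throughout, the Paley--Wiener theorem gives the conclusion. So suppose that $\chi(R)>2x_0$ for large $R$. We shall prove that, for $s$ near $s_0$ and $R=4f(s)$,
\begin{equation}
\label{drop}
\chi(R)-\chi(R/16)\geq c\,\omega(s)/f(s).
\end{equation}
Take $s_j$ with $f(s_j)=16^j$. Since $\chi$ is bounded, (\ref{drop}) gives $\sum16^{-j}\omega(s_j)<\infty$. Then $\omega(s_j)=\sqrt{f'(s_j)}$ for large $j$. The integral (\ref{test}) over $[s_{j-1},s_j]$ is at most $16^{1-j}\sqrt{f'(s_j)}$, so it converges, a contradiction.

To prove (\ref{drop}), write $y=\chi(R)$, $\lambda=yf'(s)$, $D=yf(s)$, $\omega=\omega(s)$ and $\eta=\eta_0$. Then $\omega\leq\min(D,\sqrt\lambda)$, and $\log\lambda=o(\omega)$ by (\ref{W}). By (\ref{half}),
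\begin{equation}
\label{Mb}
|M(g(\sigma))|\leq\exp\{y\max(\re g(\sigma),0)\},\qquad\re\sigma\leq s+4\rho/m.
\end{equation}

We first approximate $L$ by an analytic function. For complex $u$ with $|u-\lambda|\leq\eta\lambda$, put $v=u/\lambda$ and
\begin{gather*}
\sigma_u=s+z_v/m,\qquad V(u)=e^{yg(\sigma_u)-u\sigma_u},\\
L_0(u)=\frac1{2\pi i}\int_{s-i\rho/m}^{s+i\rho/m}\frac{M(g(\sigma))e^{-u\sigma}}{1-e^{-\sigma}}\dd\sigma.
\end{gather*}
For $\sigma=s+z/m$ with $|z|\leq4\rho$ we have $\re g(\sigma)>0$, and Lemma \ref{local} gives
\begin{equation}
\label{quad}
e^{yg(\sigma)-u\sigma}=V(u)\exp\left\{\tfrac12Df_s''(0)(z-z_v)^2(1+\vartheta)\right\},\qquad|\vartheta|\leq\tfrac1{10}.
\end{equation}
Deform the path in $L_0$ to the polygon through $z=-i\rho,\ z_v,\ i\rho$. Since $|z_v|\leq\rho/64$, its sides are nearly vertical, and the exponent in (\ref{quad}) has nonpositive real part on them. So the analytic function $\Psi=L_0/V$ satisfies $|\Psi(u)|\leq C$ for $|u-\lambda|\leq\eta\lambda$.

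For an integer $n$ in this disc, compute $L(n)$ from (\ref{inv}) on the line $\re\sigma=\sigma_n$. By (\ref{R2}) and (\ref{Mb}), the part with $|{\rm Im}\,z|\geq\rho$ is $O(V(n)e^{-c\omega})$. The remaining part differs from $L_0(n)$ by integrals over two short horizontal segments, which are $O(V(n)e^{-cD})$ by (\ref{quad}). Hence
\begin{equation}
\label{LL}
|L(n)/V(n)-\Psi(n)|\leq Ce^{-c\omega}.
\end{equation}
If $n$ is a square, the hypothesis and Chernoff's bound give $|L(n)|\leq CV(n)e^{-(y-x_0)g(\sigma_n)}$. So $|\Psi(n)|\leq Ce^{-c\omega}$ at the squares.

We spread this bound by interpolation. Let $N=\lfloor\epsilon\omega\rfloor$ with $\epsilon\leq\eta/40$, and divide the real interval $|u-\lambda|\leq\eta\lambda/10$ into $2N$ equal pieces. Each has length at least $4\sqrt\lambda$ and so contains a square. Interpolate $\Psi$ at one square from every other piece. On the interval, the absolute values of the Lagrange polynomials sum to at most $(4e)^N$. Hermite's formula on the circle $|u-\lambda|=\eta\lambda$ bounds the remainder by $C(2/9)^N$. Choosing $\epsilon$ small and using (\ref{LL}), we get
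\begin{equation}
\label{all}
|L(n)|\leq Ce^{-c\omega}V(n),\qquad|n-\lambda|\leq\eta\lambda/10.
\end{equation}

Now let $s'=\sigma_u$ for a real $u\in[\lambda,(1+\eta/20)\lambda]$. By (\ref{sum}),
$$|M(g(s'))|\leq\sum_{n\in\mathbb Z}e^{ns'}|L(n)|.$$
By convexity $V(n)e^{ns'}\leq e^{yg(s')}$, so the terms covered by (\ref{all}) contribute at most $C\lambda e^{yg(s')-c\omega}$. For the others put $u_\pm=(1\pm\eta/10)\lambda$ and $s_\pm=\sigma_{u_\pm}$. By (\ref{inv}) and (\ref{Mb}), $|L(n)|\leq Ce^{yg(s_\pm)-ns_\pm}$. Since $|s_\pm-s'|\geq c/m$, the two tails are bounded by geometric series with sums at most
$$CmV(u_\pm)e^{u_\pm s'}\leq Cme^{yg(s')-cD},$$
where we used (\ref{quad}) with real $z$. As $m\leq\lambda$ and $\log\lambda=o(\omega)$, we conclude that
$$|M(w)|\leq e^{yw-c\omega},\qquad R/4\leq w\leq(1/4+c_1)R,$$
for some constant $c_1\in(0,1/4)$.

Thus $\log|M(Rw)|-yR\re w$ is subharmonic and nonpositive in the right half of the unit disc, and at most $-c\omega$ on the fixed segment $[1/4,1/4+c_1]$. By Hopf's lemma, the harmonic measure of this segment in the slit half-disc is at least $c\re w$ for $|w|\leq1/16$. Hence $\chi(R/16)\leq y-c\omega/R$, which is (\ref{drop}). \hfill$\Box$

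\medskip
{\bf Construction of the counterexample.} Let $v$ be continuous on $[0,X]$ and vanish on $[0,2x_0]$. For every $k_0$ and $\epsilon>0$ there are finitely many real $a_k$, $k\geq k_0$, with
\begin{equation}
\label{approx}
\max_{0\leq x\leq X}\Big|v(x)-\sum a_kK(x,k^2)\Big|+\sum|a_k|K(x_0,k^2)<\epsilon.
\end{equation}
To see this, consider the pairs $(\sum a_kK(\cdot,k^2),(a_k))$ in the direct sum of $C[0,X]$ and the $\ell^1$ space with weights $K(x_0,k^2)$. If a continuous functional annihilates all of them, its first component is a measure satisfying the hypothesis of Lemma \ref{unique}. It therefore annihilates $(v,0)$, and the Hahn--Banach theorem gives (\ref{approx}).

We join these approximations as in Carleman's theorem on approximation by entire functions. Start with $F_1=0$. Suppose $F_n$ is a finite sum $\sum a_kK(\cdot,k^2)$ with $|F_n(2n)|\leq2^{1-n}$. Let $v=0$ on $[0,2n]$ and
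$$v(x)=(n+1-x/2)F_n(2n)-F_n(x),\qquad2n\leq x\leq2n+2.$$
Add to $F_n$ a sum as in (\ref{approx}), with $x_0=n$, $X=2n+2$, $\epsilon=2^{-n-1}$ and indices beyond those already used. Then add one more term with $a_k=1$, where $k$ is new and so large that $K(2n+2,k^2)<2^{-n-1}$. The result $F_{n+1}$ satisfies $|F_{n+1}-F_n-v|\leq2^{-n}$ on $[0,2n+2]$, so the induction continues.

For $x\leq n$, stage $n$ adds at most $2^{-n}$ to $\sum|a_k|K(x,k^2)$. Hence $\phi(u)=\sum_{k^2\leq u}a_k$ has $E|\phi(U_x)|<\infty$ for all $x$. Also $|E\phi(U_x)|\leq2^{2-n}$ on $[2n,2n+2]$. But $\phi$ diverges, since $a_k=1$ infinitely often. This completes the proof of Theorem \ref{main}. \hfill$\Box$

\medskip
{\bf The negative binomial and gamma families.} The construction applies to the families of Example 4 once the conclusion of Lemma \ref{unique} is known for them. For ${\rm NB}(x,p)$, with $q=1-p=e^{-s_0}$ and integer $u$, and for ${\rm Gam}(x,1)$, with $s_0=1$, the function $e^{s_0u}K(x,u)$ equals
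$$p^x\sum_{j\geq0}\binom{u+j+x-1}{u+j}q^j\qquad{\rm and}\qquad\frac1{\Gamma(x)}\int_0^\infty(u+v)^{x-1}e^{-v}\dd v,$$
respectively. Suppose that the largest point $y$ of the support of $\mu$ exceeds $2x_0$. Uniformly for $0\leq x\leq y$, these expressions have difference or derivative $O(u^{y-2})$ in $u$. So $e^{s_0u}L(u)$ varies by $O(u^{y-3/2})$ between consecutive squares. It is $O(u^{x_0-1})$ at the squares, and hence $O(u^{y-3/2})$ for all large $u$. By (\ref{sum}) or its integral analogue,
$$M(g(s))=O\left((s_0-s)^{-(y-1/2)}\right)=O\left(e^{(y-1/2)g(s)}\right),\qquad s\uparrow s_0.$$
The Phragm\'en--Lindel\"of theorem, applied in two quadrants, shows that $M(w)e^{-(y-1/2)w}$ is bounded for $\re w\geq0$. By the Paley--Wiener theorem $\mu$ is supported in $[0,y-1/2]$, a contradiction. \hfill$\Box$

\end{document}
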